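# Subspace Minimization with Fresh Gradient Sketches Runs in One Frozen Wishart Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The subspace quasi-Newton method of Miyaishi, Nozawa, Poirion and Takeda searches a space built from past iterates and sketched gradients $Q_kQ_k^\top\nabla f(x_k)$, with a new Gaussian matrix $Q_k$ at every step. We ask what these vectors span when the subproblems are solved exactly. With full memory and sketch sizes $d,d+2,d+4,\dots$, the iterates coincide with those of the exact-gradient method in a single Wishart metric with $n+d-2$ degrees of freedom. The identity holds in every dimension and needs no convexity. On quadratics, the method is therefore a preconditioned conjugate gradient method. For a constant sketch size, we deduce the exact high-dimensional convergence factor on quadratics. For a sliding window and convex objectives, we deduce accelerated rates that need no problem constants and do not depend on the largest eigenvalues of the smoothness matrix.

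## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f\in C^1,$$

where a few directional derivatives are affordable but the full gradient $g_k:=\nabla f(x_k)$ is not. A subspace method chooses a matrix $P_k\in\mathbb R^{n\times m}$ and works with the subproblem

$$\min_{y\in\mathbb R^m} f(x_k+P_ky). \tag{1}$$

Miyaishi, Nozawa, Poirion and Takeda [1] draw an independent standard Gaussian matrix $Q_k\in\mathbb R^{n\times d}$ at each iteration. Up to normalization of the columns, they take

$$P_k=[\,x_{k-m/2+1},\,v_{k-m/2+1},\,\dots,\,x_k,\,v_k\,],\qquad v_k:=Q_kQ_k^\top g_k. \tag{2}$$

**Existing works.** The analysis in [1] obtains its decrease from the last column of $P_k$ alone, and its bounds deteriorate as $m$ grows. Omiya, Poirion and Takeda [4] accelerate sketched gradient descent by momentum tuned to known problem constants. With exact gradients, minimization over the span of all past gradients is well understood [8], and on quadratics it is the conjugate gradient (CG) method. Section 2 gives details.

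**Motivation.** The theory of CG rests on the repeated application of one operator. In (2) the operator $Q_kQ_k^\top$ has low rank and changes at every step, and $v_k$ is almost orthogonal to $g_k$ when $d\ll n$. Nevertheless, one can ask:

*Is there one preconditioner for which the sketched gradients span the same spaces as the preconditioned exact gradients, and what is its distribution?*

To study the subspace itself, we solve (1) exactly instead of taking the single BFGS step of [1]. On quadratics this needs no additional derivatives after the first iteration.

**Contribution.**

(1) We answer the question exactly. For sketch sizes $d_k=d+2k$, one Wishart matrix serves for the whole run, and its law does not depend on $f$ (Theorem 1). The increment 2 is already forced at the second step (Theorem 2). For constant $d$, we construct a comparable metric on each stretch of fewer than $d$ iterations (Proposition 3).

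(2) For the sliding window (2) and convex $f$, we prove rates that improve with the window length (Theorem 5). For a long enough window they have the accelerated form of [4], with the leading eigenvalues deleted and with no constants supplied to the algorithm.

(3) For quadratics with $d/n\to\delta>0$, we find the exact convergence factor of the full-memory method (Theorem 6). It is the CG factor for a sample covariance matrix with population covariance $(\nabla^2f)^{-1}$ and about $n+d$ samples.

## 2 Related Work

### 2.1 Subspace Minimization with Exact Gradients

The pattern of columns in (2) comes from the common-directions method [2]. Acceleration by subspace search goes back to Nemirovski [9]; see also [10, 11]. Drori and Taylor [8] analyze the greedy method that searches the span of all past gradients. The weighted-sum argument in our proof of Theorem 5 is Nemirovski's. The insensitivity of CG to a few large eigenvalues is classical for quadratics [12].

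### 2.2 Random Subspace Gradient-based Methods

Stochastic subspace descent [3] keeps no history. Ghosh et al. [5] add a guidance vector that is refreshed from time to time. The closest rates to ours are those of [4], which we recall after Theorem 5.

On quadratics with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, the zeroth-order heavy-ball method of Yue et al. [6] needs $\tilde O(\sum_i\sqrt{\lambda_i/\lambda_n})$ function values. This is better than our bound for some spectra and worse for others. Averages over the tail of the spectrum also govern sketch-and-project methods [7], which solve a full sketched system at each step.

### 2.3 Variable and Random Preconditioners

Knyazev and Lashuk [13] show that an adversarially varying preconditioner can make CG as slow as steepest descent, even with full orthogonalization. Lacotte and Pilanci [14] study fixed and refreshed Hessian sketches for least squares, and bound the two methods separately. Deift and Trogdon [15] analyze CG when the system matrix itself is Wishart.

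Our one-step calculation uses the classical partition of a Wishart matrix and its link with the multivariate $t$ law [16, 17]. Braverman et al. [18] condition a Wishart matrix on adaptive matrix-vector products to prove lower bounds. We proceed in the other direction and assemble a Wishart matrix from the run of an algorithm that contains none. We have not found this identity in the literature.

## 3 Proposed Method

### 3.1 Algorithm

We allow the sketch size $d_k\ge2$ to follow a deterministic schedule.

> **Algorithm 1: Subspace minimization with sketched gradients**
>
> Input: $x_0$, sizes $(d_k)$, and either an even window length $m$ or "full memory".
>
> For $k=0,1,\dots$:
> 1. Draw $Q_k\in\mathbb R^{n\times d_k}$ with independent $N(0,1)$ entries, and set $v_k=Q_k(Q_k^\top g_k)$.
> 2. Set $\mathcal S_k=\operatorname{range}P_k$ (window) or $\mathcal S_k=\operatorname{span}(v_0,\dots,v_k)$ (full memory).
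> 3. Let $x_{k+1}$ minimize $f$ on $x_k+\mathcal S_k$.

Columns of $P_k$ with a negative index are omitted. If $x_0=0$, the two versions agree for the first $m/2$ iterations. We assume that the minimizers exist and are selected by a Borel rule. With full memory we write $\Phi(V)$ for the point selected on $x_0+V$. Theorem 1 uses only $\nabla f(\Phi(V))\perp V$, so stationary points suffice there.

Suppose that $f$ is quadratic with Hessian $A$, and let $k\ge1$. Since $x_k\in\operatorname{range}P_{k-1}$, the only unknown entries of $P_k^\top AP_k$ are

$$P_k^\top Av_k=P_k^\top\nabla f(x_k+v_k)-P_k^\top\nabla f(x_k).$$

An iteration thus takes $2m+d_k$ directional derivatives, as in [1]. Central differences compute them without error in this case.

### 3.2 The Frozen Metric

For a subspace $E\subset\mathbb R^n$ and an integer $d\ge2$, let $\mathcal W(E,d)$ be the law of

$$\sum_{i=1}^{\dim E+d-2}z_iz_i^\top,$$

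where the $z_i$ are independent standard Gaussian vectors in $E$. This is the Wishart law on $E$ with $\dim E+d-2$ degrees of freedom.

For $M\succ0$, the *greedy method in the metric $M$* uses exact gradients:

$$y_0=x_0,\qquad y_{k+1}=\Phi\big(M^{-1}\operatorname{span}(\nabla f(y_0),\dots,\nabla f(y_k))\big). \tag{3}$$

On a positive definite quadratic, (3) is CG with preconditioner $M$.

**Theorem 1.** Let $d\ge2$, and run Algorithm 1 with full memory and $d_k=d+2k$. On an enlarged probability space there is a matrix $W\sim\mathcal W(\mathbb R^n,d)$ such that, almost surely, for all $k$,

$$\operatorname{span}(v_0,\dots,v_k)=W^{-1}\operatorname{span}(g_0,\dots,g_k).$$

Consequently, $(x_k)$ is the sequence (3) with $M=W$. When $g_0,\dots,g_{n-1}$ are nonzero, the matrix is

$$W=\sum_{k=0}^{n-1}\tau_k\,\frac{g_kg_k^\top}{\|g_k\|^2},$$

where the $\tau_k\sim\chi^2_{d_k-1}$ are independent of each other and of the run.

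All proofs are in Appendix A. The gradients in this sum are neither orthogonal nor independent, and they depend on $f$. Yet the law of the sum is always the same. Hence every probabilistic statement about (3) with a Wishart metric holds unchanged for the sketched method.

Revealing one direction leaves a Wishart matrix with one dimension fewer and one degree of freedom more, which explains the increment 2. The next theorem shows that the increment cannot be changed. In particular, a constant size $d\ge3$ admits no such identity.

**Theorem 2.** Let $n,d_0,d_1\ge3$. Suppose that there is a random $M\succ0$, whose law does not depend on $f$, such that the full-memory iterate $x_2$ has the law of $y_2$ for every convex quadratic $f$ that is bounded below. Then $d_1=d_0+2$.

### 3.3 Constant Sketch Size and Sliding Windows

The construction behind Theorem 1 depends only on orthogonality. Fix $s\le n$ and a filtration $\mathcal F_0\subset\dots\subset\mathcal F_s$ such that $Q_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. Call unit vectors $u_0,\dots,u_{s-1}$ *admissible* if each $u_k$ is $\mathcal F_k$-measurable and orthogonal to

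$$V_k:=\operatorname{span}\{Q_jQ_j^\top u_j:j<k\}.$$

Draw $\tau_k\sim\chi^2_{d_k-1}$, independently of each other and of $\mathcal F_s$. Given all these variables, draw $M_s\sim\mathcal W(V_s^\perp,d_s)$. Set

$$M_k=\tau_ku_ku_k^\top+M_{k+1}\quad(k<s),\qquad M=M_0. \tag{4}$$

**Proposition 3.** For any admissible vectors, the following hold conditionally on $\mathcal F_0$.

(a) Almost surely, $M\succ0$ and $MV_k=\operatorname{span}(u_0,\dots,u_{k-1})$ for all $k\le s$.

(b) If $d_k=d+2k$, then $M\sim\mathcal W(\mathbb R^n,d)$.

(c) Let $d_k=d$ with $5\le d\le n$ and $s<d$, and fix $B\succeq0$. With probability at least $1-2e^{-d}$,

$$M\preceq15n\,I\qquad\text{and}\qquad B\preceq\frac{C_0}{d}\Big(\|B\|+\frac{\operatorname{tr}B}{d}\Big)M,$$

where $C_0\ge1$ is an absolute constant.

## 4 Global Convergence Rate

We first recall some facts about random matrices. For $q\in(0,1)$ and a probability measure $\mu$ with compact support in $(0,\infty)$, define

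$$\psi(\zeta)=\frac1\zeta+q\int\frac{\mu(d\lambda)}{\lambda-\zeta}. \tag{5}$$

**Lemma 4.** Let $W$ be a standard Wishart matrix on $\mathbb R^n$ with $N\ge n$ degrees of freedom.

(i) [22, Theorem II.13] The eigenvalues of $W^{1/2}$ lie in $[\sqrt N-\sqrt n-t,\ \sqrt N+\sqrt n+t]$, and each of the two bounds fails with probability at most $e^{-t^2/2}$.

Now let $n/N\to q$. Let $A_n$ be deterministic symmetric matrices with spectra in a fixed compact subset of $(0,\infty)$ and empirical spectral distributions $\mu_n\to\mu$. Put $S=A_n^{-1/2}WA_n^{-1/2}/N$.

(ii) [19] The empirical spectral distribution of $S$ converges in probability to a law $F=F_{q,\mu}$. For $\operatorname{Im}z>0$, the function
$$\zeta(z)=\frac{1-q}{z}+q\int\frac{F(dt)}{z-t}$$
satisfies $\psi(\zeta(z))=z$.

(iii) [20] The function $\zeta$ extends continuously to $t>0$, where $F$ has density $-\operatorname{Im}\zeta(t)/(\pi q)$. If a real $\zeta\notin\{0\}\cup\operatorname{supp}\mu$ has $\psi'(\zeta)<0$, then $\psi(\zeta)\notin\operatorname{supp}F$.

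(iv) [21] Suppose that a compact interval in $(0,\infty)$ lies in an open interval that avoids the supports of $F$ and of $F_{n/N,\mu_n}$ for all large $n$. Then, with probability tending to one, it contains no eigenvalue of $S$.

Below, $\Omega$ is the set of minimizers, $f^*$ is the minimum, and $\Delta_k=f(x_k)-f^*$. The letters $c$ and $C$ denote positive absolute constants.

### 4.1 Convex Objectives with a Sliding Window

**Assumption 1.** The function $f$ is convex, $\Omega\ne\emptyset$, and there is $A\succ0$ such that

$$f(x+h)\le f(x)+\nabla f(x)^\top h+\tfrac12h^\top Ah\qquad\text{for all }x,h.$$

With $\lambda_1\ge\dots\ge\lambda_n$ the eigenvalues of $A$, put

$$L_r=\frac nd\Big(\lambda_{r+1}+\frac1d\sum_{i>r}\lambda_i\Big).$$

**Theorem 5.** Suppose that Assumption 1 holds. Run Algorithm 1 with window $m$ and constant sketch size $5\le d\le n$. Let $s=\min(m/2,\,d-1)$ and $r=\lfloor s/8\rfloor$. For every $J\ge1$, the following hold with probability at least $1-2Je^{-d}$.

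(a) With $R_0=\sup\{\operatorname{dist}(x,\Omega):f(x)\le f(x_0)\}$,

$$\Delta_{Js}\le\frac{C\,L_rR_0^2}{Js^2}.$$

(b) If $f(x)-f^*\ge\frac\sigma2\operatorname{dist}(x,\Omega)^2$ for all $x$, then, with $\kappa_r=\max(1,L_r/\sigma)$,

$$\Delta_{Js}\le\exp\Big(-cJ\min\Big\{\frac s{\sqrt{\kappa_r}},\ \frac{s^2}{\kappa_r}\Big\}\Big)\Delta_0.$$

The growth condition in (b) follows from the Polyak–Łojasiewicz condition [23]. For Gaussian sketches, the bounds of [4, Theorems 3.3 and 4.3, Table 2] have, in expectation, the orders $L_0\|x_0-x^*\|^2/k^2$ in the convex case and $\exp(-ck/\sqrt{\kappa_0})\Delta_0$ in the strongly convex case. Table 1 compares the linear rates.

*Table 1. Order of the number of iterations needed to reach $\Delta_k\le\epsilon\Delta_0$ for a $\sigma$-strongly convex function.*

| Method | Iterations | Problem constants needed | Step |
|---|---|---|---|
| [1] | $m(n/d)^2(\lambda_1/\sigma)\log\frac1\epsilon$ | none | BFGS with line search |
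| [4] | $\sqrt{\kappa_0}\log\frac1\epsilon$ | $\sigma$ and smoothness | momentum |
| Theorem 5 | $s+(\sqrt{\kappa_r}+\kappa_r/s)\log\frac1\epsilon$ | none | exact solution of (1) |

For example, let $m/2=d-1=\lceil\sqrt n\rceil$, and suppose that $\lambda_{r+1}=O(\sigma)$. Then $O(\sqrt n\log\frac1\epsilon)$ iterations suffice, however large the first $r\approx\sqrt n/8$ eigenvalues are. On a quadratic this amounts to $O(n\log\frac1\epsilon)$ directional derivatives. The bounds of [4] and [6] both grow like $\sqrt{\lambda_1/\sigma}$ on this example.

The iterate columns of (2) are used in the proof. They preserve the orthogonality relations of a full-memory run on every stretch of $m/2$ iterations, so no restart is needed.

### 4.2 The Exact Rate on Quadratics

**Assumption 2.** The objective is $f(x)=\frac12(x-x^*)^\top A_n(x-x^*)$, and $x_0\ne x^*$. The spectrum of $A_n$ lies in $[\lambda_-,\lambda_+]$, where $0<\lambda_-<\lambda_+$. Its empirical distribution converges to a law $\mu$ whose density is bounded below by a positive constant on that interval.

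**Theorem 6.** Suppose that Assumption 2 holds. Run Algorithm 1 with full memory and constant sketch size $d$, where $d/n\to\delta\in(0,\infty)$. Take $q=1/(1+\delta)$ in (5), and set

$$\kappa_*=\frac{\min_{0<\zeta<\lambda_-}\psi(\zeta)}{\max_{\zeta>\lambda_+}\psi(\zeta)},\qquad \rho=\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}.$$

(a) For any starting points and any $\varepsilon>0$, with probability tending to one,
$$\Delta_k\le4(\rho+\varepsilon)^{2k}\Delta_0\qquad\text{for all }k\le d^{1/5}.$$

(b) Let the direction of $A_n^{1/2}(x_0-x^*)$ be uniform and independent of the sketches. For each fixed $k$, the ratio $\Delta_k/\Delta_0$ converges in probability to

$$\mathcal E_k=\min_{\deg\varphi\le k,\ \varphi(0)=1}\int\varphi(1/t)^2\,F_{q,\mu}(dt),$$

and $\lim_{k\to\infty}\mathcal E_k^{1/(2k)}=\rho$.

(c) Let $\bar\lambda=\int\lambda\,\mu(d\lambda)$ and $K=(1+1/\delta)(\lambda_++\bar\lambda/\delta)/\lambda_-$. Then $\frac45K\le\kappa_*\le16K$.

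Thus the square-root dependence of CG on the condition number survives for every $\delta>0$, in contrast with the adversarial setting of [13]. Parts (b) and (c) also give a lower bound. For $\delta\le1$ and $r=o(n)$, the number $K$ has the order of $\kappa_r$ with $\sigma=\lambda_-$. In this limit, even full memory improves the term $\sqrt{\kappa_r}$ of Theorem 5 by at most a constant factor.

## 5 Conclusion

Under exact subspace minimization, fresh Gaussian sketches whose size grows by two at each step act exactly like one fixed Wishart preconditioner. This turns questions about the sketched method into questions about an exact-gradient method and a classical random matrix.

**Limitation and future work.** Our theorems concern the subspace of [1] with exact solves, and do not cover its single BFGS step. For non-quadratic objectives, Theorem 5 counts iterations and not the work inside (1). We do not know whether its term $\kappa_r/s$ is necessary. The sharp rate in Theorem 6 takes $n\to\infty$ before $k\to\infty$. We have not optimized the absolute constants or run numerical experiments.

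## References

1. T. Miyaishi, R. Nozawa, P.-L. Poirion, A. Takeda. Subspace quasi-Newton method with gradient approximation. arXiv:2406.01965, 2024.
2. C.-P. Lee, P.-W. Wang, C.-J. Lin. Limited-memory common-directions method for large-scale optimization: convergence, parallelization, and distributed optimization. *Math. Program. Comput.* 14, 2022.
3. D. Kozak, S. Becker, A. Doostan, L. Tenorio. A stochastic subspace approach to gradient-free optimization in high dimensions. *Comput. Optim. Appl.* 79, 2021.
4. G. Omiya, P.-L. Poirion, A. Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.
5. S. Ghosh, C. Z. Q. Ng, P.-L. Poirion, A. Takeda. Gradient descent with stochastic subspaces via persistence of memory. arXiv:2609.18416, 2026.
6. P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023.
7. M. Dereziński, D. LeJeune, D. Needell, E. Rebrova. Fine-grained analysis and faster algorithms for iteratively solving linear systems. arXiv:2405.05818, 2024.
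8. Y. Drori, A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.* 184, 2020.
9. A. Nemirovski. Orth-method for smooth convex optimization (in Russian). *Izv. AN SSSR Tekhn. Kibernet.* 2, 1982.
10. G. Narkiss, M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion, 2005.
11. I. Kuruzov, I. Dorofeev, A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.
12. O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48, 1986.
13. A. V. Knyazev, I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM J. Matrix Anal. Appl.* 29, 2007.
14. J. Lacotte, M. Pilanci. Faster least squares optimization. arXiv:1911.02675, 2019.
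15. P. Deift, T. Trogdon. The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic. arXiv:1901.09007, 2019.
16. R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
17. A. P. Dawid. Some matrix-variate distribution theory: notational considerations and a Bayesian application. *Biometrika* 68, 1981.
18. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
19. J. W. Silverstein. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* 55, 1995.
20. J. W. Silverstein, S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54, 1995.
21. Z. D. Bai, J. W. Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.* 26, 1998.
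22. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
23. H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.

## Appendix A. Proofs

### A.1 One Step of the Construction

Let $u$ be a fixed unit vector and $Q$ a standard Gaussian $n\times d$ matrix. Put $\chi=\|Q^\top u\|$. The matrix $(I-uu^\top)Q$ is independent of $Q^\top u$, so

$$QQ^\top u=\chi^2(u+\xi/\chi), \tag{6}$$

where $\chi^2\sim\chi^2_d$ and $\xi$ is an independent standard Gaussian vector in $u^\perp$.

**Lemma 7.** Let $u$ be a unit vector in a subspace $E$, and let $d\ge2$. Let $\chi^2\sim\chi^2_d$, $\tau\sim\chi^2_{d-1}$ and a standard Gaussian vector $\xi$ in $E\cap u^\perp$ be independent. Put $w=u+\xi/\chi$. If $W'$ has law $\mathcal W(E\cap w^\perp,d+2)$ given $(w,\tau)$, then

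$$\tau uu^\top+W'\sim\mathcal W(E,d).$$

*Proof.* Let $\nu=\dim E$ and $N=\nu+d-2$. The case $\nu=1$ is immediate. Otherwise, identify $E$ with $\mathbb R^\nu$ and $u$ with $e_1$. Partition $W\sim\mathcal W(E,d)$ after its first row and column, and set

$$D=W_{22},\qquad \beta=-D^{-1}W_{21},\qquad \tau=W_{11}-W_{12}D^{-1}W_{21},\qquad T=[-\beta,\ I].$$

Then $W=\tau e_1e_1^\top+T^\top DT$.

By [16, Theorem 3.2.10], $\tau\sim\chi^2_{d-1}$ is independent of $(\beta,D)$. Moreover, $D$ is standard Wishart with $N$ degrees of freedom, and $\beta\sim N(0,D^{-1})$ given $D$. The joint density of $(\beta,D)$ is therefore proportional to

$$(\det D)^{(N+1-\nu)/2}\exp\big(-\tfrac12\operatorname{tr}[(I+\beta\beta^\top)D]\big).$$

Hence, given $\beta$, the matrix $D$ is Wishart with $N+1$ degrees of freedom and scale $(I+\beta\beta^\top)^{-1}=(TT^\top)^{-1}$.

Integrating out $D$ shows that $\beta$ has density proportional to $(1+\|\beta\|^2)^{-(d+\nu-1)/2}$. This is the density of $\xi/\chi$.

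Given $\beta$, the matrix $T^\top DT$ is Wishart with $N+1$ degrees of freedom and scale $T^\top(TT^\top)^{-1}T$. This scale is the orthogonal projector onto $(\ker T)^\perp=w^\perp$, where $w=(1,\beta)$. Since $N+1=(\nu-1)+(d+2)-2$, the conditional law is $\mathcal W(w^\perp,d+2)$. ∎

For the same $W$, we have $e_1^\top W^{-1}e_1=1/\tau$. By rotational invariance, with $W^+$ denoting the pseudoinverse,

$$z^\top W^+z\ \sim\ \|z\|^2/\chi^2_{d-1}\qquad\text{for }W\sim\mathcal W(E,d),\ z\in E. \tag{7}$$

### A.2 Proof of Proposition 3

Let $\mathcal G_k=\sigma(\mathcal F_k,\tau_0,\dots,\tau_{k-1})$. Let $w_k$ be the projection of $Q_kQ_k^\top u_k/\|Q_k^\top u_k\|^2$ onto $V_k^\perp$. Then

$$u_k^\top w_k=1,\qquad V_{k+1}=V_k\oplus\mathbb Rw_k.$$

By (6), given $\mathcal G_k$, the pair $(w_k,\tau_k)$ is distributed as in Lemma 7 with $E=V_k^\perp$, $u=u_k$ and $d=d_k$.

**(a)** We have $\ker M_s=V_s$. If $\ker M_{k+1}=V_{k+1}$, then $\ker M_k=u_k^\perp\cap V_{k+1}=V_k$. Thus $M\succ0$. For $v\in V_k$, equation (4) gives

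$$Mv=\sum_{j<k}\tau_j(u_j^\top v)u_j.$$

Since $\dim V_k=k$, the claim follows.

**(b)** We show by backward induction that $M_k\sim\mathcal W(V_k^\perp,d_k)$ given $\mathcal G_k$. This holds for $k=s$ by definition. If it holds for $k+1$, then, given $\mathcal G_{k+1}$, the matrix $M_{k+1}$ has law $\mathcal W(V_k^\perp\cap w_k^\perp,d_k+2)$. Lemma 7 gives the claim for $k$.

**(c)** *Upper bound on $M$.* We show by backward induction that, given $\mathcal G_k$, the matrix $M_k$ is stochastically dominated by $\mathcal W(V_k^\perp,d)$. This means that the expectation of every bounded function that is nondecreasing in the semidefinite order is at most its Wishart expectation.

If the claim holds for $k+1$, then $M_{k+1}$ is also dominated by $\mathcal W(V_{k+1}^\perp,d+2)$, since extra degrees of freedom add a positive semidefinite matrix. Adding $\tau_ku_ku_k^\top$ preserves domination, and Lemma 7 completes the step.

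Now apply Lemma 4(i) with $t=\sqrt{2d}$. It gives $\|M\|\le(1+2\sqrt2)^2n\le15n$ with probability at least $1-e^{-d}$.

*Inverse moments.* Let $p=\lfloor(d-1)/4\rfloor$, so that $p\ge d/8$, and let $\gamma=(d-1)/(d-1-2p)$. For $0\le i\le p$, put

$$\omega_i(d)=\mathbb E(\chi^2_{d-1})^{-i}=\prod_{l=1}^i\frac1{d-1-2l}.$$

Then $\omega_i(d)/\omega_i(d+2)=(d-1)/(d-1-2i)\le\gamma$. We claim that for every $\mathcal G_k$-measurable $z\in V_k^\perp$ and every $i\le p$,

$$\mathbb E\big[(z^\top M_k^+z)^i\mid\mathcal G_k\big]\le\gamma^{s-k}\,\omega_i(d)\,\|z\|^{2i}. \tag{8}$$

For $k=s$ this follows from (7). For $k<s$, put

$$a=w_k^\top z,\qquad z'=z-au_k\in V_{k+1}^\perp,\qquad y'=M_{k+1}^+z'.$$

The vector $y=y'+(a/\tau_k-u_k^\top y')w_k$ solves $M_ky=z$. Therefore

$$z^\top M_k^+z=a^2/\tau_k+z'^\top M_{k+1}^+z'. \tag{9}$$

Let $\tilde M_{k+1}$ have law $\mathcal W(V_{k+1}^\perp,d+2)$ given $\mathcal G_{k+1}$, and put $\tilde M_k=\tau_ku_ku_k^\top+\tilde M_{k+1}$. Identity (9) also holds for this pair.

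The quantities $a$, $\tau_k$ and $z'$ are $\mathcal G_{k+1}$-measurable. By the induction hypothesis and (7), each conditional moment of $z'^\top M_{k+1}^+z'$ of order at most $p$ is at most $\gamma^{s-k}$ times the corresponding moment of $z'^\top\tilde M_{k+1}^+z'$. Expanding the $i$th power of (9), whose terms are nonnegative, gives

$$\mathbb E[(z^\top M_k^+z)^i\mid\mathcal G_k]\le\gamma^{s-k}\,\mathbb E[(z^\top\tilde M_k^+z)^i\mid\mathcal G_k].$$

By Lemma 7, $\tilde M_k\sim\mathcal W(V_k^\perp,d)$ given $\mathcal G_k$. Equation (7) now proves (8).

Since $(1-x)^{-1}\le4^x$ on $[0,\frac12]$ and $s\le d-1$, we have $\gamma^s\le16^p$. Also $\omega_p(d)\le(5/(2d))^p$. Hence, for fixed $z$,

$$\mathbb E(z^\top M^{-1}z)^p\le(40/d)^p\|z\|^{2p}. \tag{10}$$

*Lower bound on $M$.* Let $\Lambda=\|B^{1/2}M^{-1}B^{1/2}\|$, and draw $z\sim N(0,B)$ independently. Keeping only the top eigenvalue gives

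$$\mathbb E(z^\top M^{-1}z)^p\ge(2p-1)!!\ \mathbb E\Lambda^p\ge(p/e)^p\,\mathbb E\Lambda^p.$$

Gaussian integration by parts gives $\mathbb E\|z\|^{2i+2}\le(\operatorname{tr}B+2i\|B\|)\,\mathbb E\|z\|^{2i}$. Thus $\mathbb E\|z\|^{2p}\le(\operatorname{tr}B+2p\|B\|)^p$. Combining these bounds with (10) and $p\ge d/8$, we obtain

$$(\mathbb E\Lambda^p)^{1/p}\le\frac{320e}{d}\Big(\|B\|+\frac{\operatorname{tr}B}d\Big).$$

By Markov's inequality, $\Lambda$ exceeds $e^8$ times this bound with probability at most $e^{-8p}\le e^{-d}$. Since $B\preceq\Lambda M$, the claim holds with $C_0=320e^9$. ∎

### A.3 Proof of Theorem 1

Let $\mathcal F_k=\sigma(x_0,Q_0,\dots,Q_{k-1})$. Until the first zero gradient, set $u_k=g_k/\|g_k\|$. This vector is orthogonal to $V_k=\operatorname{span}(v_0,\dots,v_{k-1})$ because $x_k=\Phi(V_k)$.

From the first zero gradient on, the iterates are constant. For those indices, choose any $\mathcal F_k$-measurable unit vector orthogonal to the space $V_k$ of Section 3.3. The vectors $u_0,\dots,u_{n-1}$ are then admissible.

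Apply Proposition 3 with $s=n$, so that $M_n=0$, and put $W=M$. Part (b) gives the law of $W$. Part (a) gives the equality of spans up to the first zero gradient, which occurs by step $n$. After that, neither span changes. Induction on $k$ in (3) gives $y_k=x_k$. ∎

### A.4 Proof of Theorem 2

Let $E=\operatorname{span}(e_1,e_2)$, and fix a unit vector $b\in E$. Take $x_0=0$ and $f(x)=\frac12(x-b)^\top A(x-b)$, where $A\succeq0$ has range $E$. All gradients lie in $E$.

The orthogonal projection from $M^{-1}E$ to $E$ is a bijection, and $y_2$ is the preimage of $b$. Hence the law of $y_2$ does not depend on $A$. We now compute $\mathbb E(e_3^\top x_2)^2$.

As $A$ varies, $u_0=Ab/\|Ab\|$ ranges over all unit vectors of $E$ with $b^\top u_0>0$. Complete it to an orthonormal basis $u_0,u_0'$ of $E$. By (6), $v_0$ is proportional to

$$\tilde v_0=h+ze_3+\cdots,\qquad h=\frac{\chi u_0+\xi_1u_0'}{\sqrt{\chi^2+\xi_1^2}},\qquad z=\frac{\xi_2}{\sqrt{\chi^2+\xi_1^2}}.$$

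The dots stand for coordinates beyond the third. The variable $\chi^2+\xi_1^2\sim\chi^2_{d_0+1}$ is independent of $h$. So $z$ is independent of $h$, and $\mathbb Ez^2=1/(d_0-1)$.

Almost surely, $g_1$ is a nonzero multiple of a unit vector $u_1\in E\cap h^\perp$. By (6) again, $v_1$ is proportional to

$$\tilde v_1=u_1+\alpha h+\beta e_3+\cdots.$$

Given the first step, $\alpha$ and $\beta$ are centered and uncorrelated, with variance $1/(d_1-2)$.

The point $x_2$ is the element of $\operatorname{span}(v_0,v_1)$ that projects to $b$. Thus

$$x_2=(b^\top h)\tilde v_0+(b^\top u_1)(\tilde v_1-\alpha\tilde v_0),$$

and

$$\mathbb E(e_3^\top x_2)^2=\frac1{d_0-1}\Big[H+\frac{d_0}{d_1-2}(1-H)\Big],\qquad H=\mathbb E(b^\top h)^2=\frac{1+(d_0-1)(b^\top u_0)^2}{d_0+1}.$$

The number $H$ varies with $A$. The expectation is therefore independent of $A$ only if $d_1-2=d_0$. ∎

### A.5 Proof of Theorem 5

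*Step 1: a metric for each block.* Consider $s$ consecutive iterations, condition on the past, and relabel the iterates $x_0,\dots,x_s$. For $1\le k\le s\le m/2$, the matrix $P_{k-1}$ contains $x_j$ and $v_j$ for all $0\le j<k$. Also $x_k\in\operatorname{range}P_{k-1}$. Optimality of $x_k$ gives

$$g_k\perp v_j\quad(j<k),\qquad g_k\perp x_k-x_j\quad(j\le k). \tag{11}$$

The normalized gradients are therefore admissible. If one gradient vanishes, all later gaps are zero, and we complete the sequence as in A.3. We may thus restrict attention to runs with nonzero gradients.

Let $B$ be $A$ with its $r$ largest eigenvalues set to zero. By Proposition 3(c), with probability at least $1-2e^{-d}$, the matrix $\hat M=M/(15n)$ satisfies

$$\hat M\preceq I,\qquad B\preceq\hat L\hat M,\qquad\text{where }\hat L:=15C_0L_r.$$

By Proposition 3(a), $\hat M^{-1}g_j\in V_{j+1}$. So (11) gives $g_k^\top\hat M^{-1}g_j=0$ for $j<k\le s$.

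In Steps 2 and 3 we use the coordinates $\hat M^{1/2}x$. In these coordinates the gradients $g_0,\dots,g_s$ are pairwise orthogonal. There is also a subspace $U$ of dimension $r$ such that

$$f(x+h)\le f(x)+\nabla f(x)^\top h+\tfrac{\hat L}2\|h\|^2\qquad\text{for }h\perp U.$$

Distances do not exceed the original ones, because $\hat M\preceq I$.

*Step 2: at least half of the steps are good.* Put $\delta_k=g_k-g_{k+1}$. For $h\perp U$, convexity and (11) give

$$f(x_{k+1})-g_{k+1}^\top h\le f(x_k-h)\le f(x_k)-g_k^\top h+\tfrac{\hat L}2\|h\|^2.$$

Write $\Pi$ for orthogonal projection. Optimizing over $h$ yields

$$f(x_k)-f(x_{k+1})\ge\|\Pi_{U^\perp}\delta_k\|^2/(2\hat L).$$

Call step $k$ *good* if $\|\Pi_U\delta_k\|^2\le\frac12\|\delta_k\|^2$. Since $\|\delta_k\|\ge\|g_k\|$, a good step satisfies

$$f(x_k)-f(x_{k+1})\ge\|g_k\|^2/(4\hat L). \tag{12}$$

The unit vectors $\delta_k/\|\delta_k\|$ with even $k$ are orthonormal. The squared norms of their projections onto $U$ therefore sum to at most $r$, so at most $2r$ even steps are not good. The same holds for odd $k$. Hence at least $s-4r\ge s/2$ steps are good.

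*Step 3: a weighted sum.* Let $0\le a<b\le s$, and let $k_1<\dots<k_t$ be good steps in $[a,b)$, with $t\ge1$. For any point $y$, put

$$e_i=f(x_{k_i})-f(y)\quad(i\le t),\qquad e_{t+1}=f(x_b)-f(y).$$

The $e_i$ are nonincreasing. Convexity and (11) give $e_i\le g_{k_i}^\top(x_a-y)$. By orthogonality of the gradients and (12),

$$\begin{aligned}
\sum_{i=1}^ti\,e_i&\le\frac1{8\hat L}\sum_{i=1}^ti^2\|g_{k_i}\|^2+2\hat L\|x_a-y\|^2\\
&\le\frac12\sum_{i=1}^ti^2(e_i-e_{i+1})+2\hat L\|x_a-y\|^2.
\end{aligned}$$

Summation by parts gives $t^2e_{t+1}+\sum_{i\le t}e_i\le4\hat L\|x_a-y\|^2$. Hence

$$e_{t+1}\le4\hat L\|x_a-y\|^2/t^2.$$

Return to the original coordinates. Take $y=x_a+\eta(x^*-x_a)$, where $\eta\in[0,1]$ and $x^*$ is the minimizer nearest to $x_a$. We obtain

$$\Delta_b\le(1-\eta)\Delta_a+\frac{4\hat L\eta^2}{t^2}\operatorname{dist}(x_a,\Omega)^2. \tag{13}$$

*Step 4: conclusion.* By a union bound, the event of Step 1 holds in all $J$ blocks with probability at least $1-2Je^{-d}$. We return to the original indices.

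For (a), put $D=16\hat LR_0^2/s^2$. Applying (13) to a whole block gives

$$\Delta_{(j+1)s}\le(1-\eta)\Delta_{js}+D\eta^2.$$

With $\eta=2/(j+2)$, induction yields $\Delta_{Js}\le4D/(J+2)$.

For (b), put $\hat\kappa=15C_0\kappa_r$. Then (13) becomes

$$\Delta_b\le(1-\eta+8\hat\kappa\eta^2/t^2)\Delta_a.$$

Let $t\ge s/2$ be the number of good steps in a block, and let $t_0=\lceil4\sqrt{\hat\kappa}\rceil\le5\sqrt{\hat\kappa}$.

- If $t<t_0$, take $\eta=t^2/(16\hat\kappa)$. The block multiplies the gap by at most $1-t^2/(32\hat\kappa)$.
- If $t\ge t_0$, split the block into $\lfloor t/t_0\rfloor\ge t/(2t_0)$ intervals with at least $t_0$ good steps each. With $\eta=1$, each interval at least halves the gap.

Both cases give the stated factor per block. ∎

### A.6 Proof of Theorem 6

*Step 1: reduction to CG.* The density of $\chi^2_{d+2}$ with respect to $\chi^2_d$ is $x/d$. Their total variation distance is thus

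$$\tfrac12\,\mathbb E|\chi^2_d/d-1|\le(2d)^{-1/2}.$$

By the triangle inequality, $\chi^2_d$ and $\chi^2_{d+2j}$ are within $j/\sqrt{2d}$.

By (6), the sketch affects the next subspace only through $\xi/\chi$. Run the methods with sizes $d$ and $d+2j$ on the same vectors $\xi$, and couple the variables $\chi$ optimally. Their first $k$ iterates agree except with probability at most $k^2/\sqrt d$. This tends to zero for $k\le d^{1/5}$, so we may work with the growing schedule.

Theorem 1, applied conditionally on $x_0-x^*$, identifies that run with CG preconditioned by an independent $W\sim\mathcal W(\mathbb R^n,d)$. Let $N=n+d-2$, so that $n/N\to q$. Let $S$ be as in Lemma 4, and let $\omega$ be the unit vector along $A_n^{1/2}(x_0-x^*)$. The polynomial characterization of CG gives

$$\frac{\Delta_k}{\Delta_0}=\min_{\deg\varphi\le k,\ \varphi(0)=1}\|\varphi(S^{-1})\omega\|^2. \tag{14}$$

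By Lemma 4(i), the spectrum of $S$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. In particular, $F$ is supported there.

*Step 2: the support of $F$.* Define

$$\Gamma(\zeta)=q\int\frac{|\zeta|^2}{|\lambda-\zeta|^2}\,\mu(d\lambda).$$

For real $\zeta\notin\{0\}\cup[\lambda_-,\lambda_+]$, we have $\psi'(\zeta)=(\Gamma(\zeta)-1)/\zeta^2$. The lower bound on the density of $\mu$ gives the following.

- $\Gamma=\infty$ on $[\lambda_-,\lambda_+]$.
- On $(0,\lambda_-)$, $\Gamma$ increases from $0$ to $\infty$.
- On $(\lambda_+,\infty)$, $\Gamma$ decreases from $\infty$ to $q<1$.

Let $\zeta_-\in(0,\lambda_-)$ and $\zeta_+\in(\lambda_+,\infty)$ be the two solutions of $\Gamma=1$. Put

$$t_+=\psi(\zeta_-)=\min_{(0,\lambda_-)}\psi,\qquad t_-=\psi(\zeta_+)=\max_{(\lambda_+,\infty)}\psi.$$

Then $0<t_-<1/\lambda_+<1/\lambda_-<t_+$ and $\kappa_*=t_+/t_-$. The function $\psi$ maps $(0,\zeta_-)$ onto $(t_+,\infty)$ and $(\zeta_+,\infty)$ onto $(0,t_-)$, with $\psi'<0$ on both intervals. By Lemma 4(iii), $\operatorname{supp}F\subset[t_-,t_+]$.

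We claim that the density of $F$ is positive on $(t_-,t_+)$. Suppose that it vanishes at $t>0$. Then $\zeta_0=\zeta(t)$ is real. It is nonzero because $\psi$ has a pole at $0$. For $\operatorname{Im}z>0$, we have $\operatorname{Im}\zeta(z)<0$ and

$$\operatorname{Im}z=-\frac{\operatorname{Im}\zeta(z)}{|\zeta(z)|^2}\big(1-\Gamma(\zeta(z))\big).$$

Hence $\Gamma(\zeta(z))<1$, and Fatou's lemma gives $\Gamma(\zeta_0)\le1$. It follows that

$$\zeta_0\in(-\infty,0)\cup(0,\zeta_-]\cup[\zeta_+,\infty),$$

and $t=\psi(\zeta_0)$ by continuity. Since $\psi<0$ on $(-\infty,0)$, we conclude that $t\notin(t_-,t_+)$. This proves the claim.

*Step 3: proof of (a).* For an interval $I=[\alpha,\beta]\subset(0,\infty)$, put $\rho_I=(\sqrt\beta-\sqrt\alpha)/(\sqrt\beta+\sqrt\alpha)$. Chebyshev's theorem gives

$$\rho_I^k\le\min_{\deg\varphi\le k,\ \varphi(0)=1}\ \max_I|\varphi|\le2\rho_I^k. \tag{15}$$

For $I=[1/t_+,1/t_-]$, we have $\rho_I=\rho$.

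Let $\psi_n$ be the function (5) for $(n/N,\mu_n)$. Then $\psi_n\to\psi$ and $\psi_n'\to\psi'$ locally uniformly off $\{0\}\cup[\lambda_-,\lambda_+]$. By Lemma 4(iii), every compact interval in $(0,t_-)\cup(t_+,\infty)$ satisfies the hypothesis of Lemma 4(iv).

The spectrum of $S$ therefore lies in any given neighborhood of $[t_-,t_+]$ with probability tending to one. Equations (14) and (15) prove (a).

*Step 4: proof of (b).* Given $S$, the variable $\omega^\top S^{-j}\omega$ has mean $n^{-1}\operatorname{tr}S^{-j}$ and variance at most $2\|S^{-j}\|^2/n$. By Lemma 4(ii), it converges in probability to $\int t^{-j}F(dt)$.

The minimum in (14) equals $1/(H^{-1})_{00}$, where $H=(\omega^\top S^{-i-j}\omega)_{0\le i,j\le k}$, whenever $H$ is invertible. The limit of $H$ is positive definite because $F$ has a density. Hence (14) converges in probability to $\mathcal E_k$.

By (15), $\mathcal E_k\le4\rho^{2k}$. For the reverse bound, fix a compact interval $I\subset(1/t_+,1/t_-)$. By Step 2, the image of $F$ under $t\mapsto1/t$ has density at least some $c_I>0$ on $I$. Expansion in Legendre polynomials gives

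$$\max_I\varphi^2\le\frac{(k+1)^2}{|I|}\int_I\varphi^2\qquad(\deg\varphi\le k).$$

With (15), this yields

$$\mathcal E_k\ge c_I\,|I|\,(k+1)^{-2}\rho_I^{2k}.$$

Take $2k$th roots, let $k\to\infty$, and then let $I$ increase to the whole interval. This proves (b).

*Step 5: proof of (c).* We have $1/\lambda_-\le t_+\le\psi(\lambda_-/2)\le4/\lambda_-$. Put $\theta=1-q$. For $\zeta>\lambda_+$,

$$\psi(\zeta)=\frac1\zeta\Big(\theta-q\int\frac{\lambda}{\zeta-\lambda}\,\mu(d\lambda)\Big).$$

This is at most $\theta/\lambda_+$. It is also at most $\theta/\zeta-q\bar\lambda/\zeta^2\le\theta^2/(4q\bar\lambda)$. At $\zeta=\lambda_++2q\bar\lambda/\theta$, it is at least $\theta/(2\zeta)$.

With $X=\lambda_+/\theta$ and $Y=q\bar\lambda/\theta^2$, these bounds read

$$\tfrac45(X+Y)\le\max(X,4Y)\le1/t_-\le2X+4Y.$$

Since $X+Y=\lambda_-K$ and $\kappa_*=t_+/t_-$, part (c) follows. ∎
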